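# Agree or Disagree? Convergence of the Two Upload Filters in CMFL

Claude

*Autonomous unpublished manuscript*

***Abstract*—In CMFL, a client decides whether to upload by comparing its update with the previous global update. The text of that paper keeps the updates that *agree* with this reference. Its pseudocode, in which one inequality is reversed, keeps those that *disagree*. We ask which rule can go on withholding uploads and still converge. We consider smooth losses and exact gradients, and measure agreement either by angle or by CMFL's sign count in a random basis of sufficiently high dimension. Under the agreement rule, on almost every strongly convex problem and for all but finitely many thresholds, the number of rounds with partial participation is O(regret + 1/step size). The same holds in any fixed basis for the vanishing thresholds under which CMFL claims convergence. The disagreement rule, with threshold 1/2, summed updates and polynomially decaying steps, behaves in the opposite way. For almost every problem and starting point, convex or not, a bounded run converges to a stationary point, and the clients split into two groups that upload in turn. Examples show that this guarantee needs the threshold, the summation and the random basis.**

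## I. Introduction

Uplink traffic is a major cost of Federated Learning (FL), and one remedy is to let clients stay silent. In Communication-Mitigated Federated Learning (CMFL), Wang, Wang and Li [1] score each local update by the fraction of its coordinates whose signs match the previous global update. The score alone decides whether the client uploads. Nobody stores a client's past gradients or estimates its participation rate.

However, [1] specifies two algorithms. Its prose uploads an update when the score is *at least* a threshold. In its Algorithm 1, `CheckRelevance` returns True when the score is *below* the threshold, and the updates marked True are aggregated. We call these the *agreement filter* and the *disagreement filter*. The second is presumably a misprint.

In this paper, we ask: *can either filter keep withholding uploads and still converge?* On generic problems with exact gradients, the misprinted one can, once its updates are summed.

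- **Agreement pays for silence with regret (Theorem 1).** Near a nondegenerate optimum, one partial round starts a process that carries the model a fixed distance away. This is a statement about each such problem, rather than a worst-case example. It holds for the angle score outside finitely many thresholds. It holds for the sign score with vanishing thresholds, and it extends to other thresholds in a large random basis.
- **Disagreement finds an unbiased schedule (Theorems 2 and 3).** With threshold 1/2, summed updates and decaying steps, bounded runs converge to stationary points, and every client eventually uploads in exactly every second round. This needs neither convexity nor a bound on heterogeneity. We prove it for the angle score and transfer it to the sign score in a large random basis.

## II. Model and Background

### A. Filtered Federated Learning

**Model training.** There are $D\ge2$ clients. Their losses $f_k:\mathbb R^d\to\mathbb R$, with $d\ge2$, have $L$-Lipschitz gradients. Let
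$$f=\frac1D\sum_kf_k,\qquad u_k=-\frac1D\nabla f_k,\qquad U_S=\sum_{k\in S}u_k .$$
In round $t$, a *cohort* $S_t\subseteq[D]$ uploads, and
$$A_t=U_{S_t}(x_t),\qquad x_{t+1}=x_t+\eta_t\lambda_tA_t. \tag{1}$$
*Summation*, as in Eq. (2) of [1], means $\lambda_t=1$. *Averaging*, as in Algorithm 1 of [1], means $\lambda_t=D/|S_t|$. An empty round leaves the model unchanged. A cohort other than $\emptyset$ and $[D]$ is *proper*, and its round is *partial*.

**Scores.** The *angle score* is $a(u,\bar u)=1-\angle(u,\bar u)/\pi$, with $a(0,\bar u)=1/2$. For a matrix $Q\in\mathbb R^{N\times d}$ with orthonormal columns, the *sign score* is
$$e(u,\bar u)=\frac1N\,\#\{j:\operatorname{sgn}(Qu)_j=\operatorname{sgn}(Q\bar u)_j\},\qquad \operatorname{sgn}0=1.$$
This is exactly the score of [1] for a model with parameters $z\in\mathbb R^N$ and losses $f_k(Q^\top z)$. A *random basis* is a Haar-distributed $Q$. The case $d=N$ allows arbitrary losses, while $d<N$ describes an overparameterized model.

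**Filters.** Client $k$ scores $u_k(x_t)$ against $A_{t-1}$. It uploads under the agreement filter if the score is at least $v_t$, and under the disagreement filter if the score is below $v_t$. Since [1] does not say what follows an empty round, we let everyone upload when $A_{t-1}=0$. We set $A_0=0$.

### B. Objectives

The goal in [1] is to reduce uploads subject to $R_T=o(T)$, where $R_T=\sum_{t\le T}(f(x_t)-\min f)$ is the regret. Empty rounds make no progress, so a useful filter needs many partial rounds.

To define a typical problem, we replace each $f_k$ by $f_k+\langle b_k,\cdot\rangle$. *Almost every* refers to Lebesgue measure on $b=(b_1,\dots,b_D)$, or on $(b,x_1)$. Such statements hold almost surely after an arbitrarily small Gaussian perturbation of any problem and starting point.

### C. Related Work

**Biased participation.** Cho, Wang and Joshi [2] bound the error of biased client selection from above by a vanishing term plus a bias. Their bound does not decide whether a particular filter is biased. Han et al. [3] construct problems on which departing clients harm training. Theorem 1 gives a lower bound on every nondegenerate problem.

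**Removing the bias.** Existing guarantees assume that participation is balanced over time [4], randomize and reweight uploads [5], or keep past gradients [6], [7]. GraB [8] balances gradients through the signs of inner products, but visits every example in each epoch by design. In Theorem 2, balanced participation is a conclusion. We know of no earlier exact convergence theorem for a deterministic alignment filter that keeps no client history and continues to drop clients. A preassigned two-group schedule has the same final rate [9], and methods with memory can be faster [7].

**Tools.** The potential in Lemma 2 is that of the generalized power method [10], which also appears in $L_1$ principal component analysis [11]. Period-two behavior is familiar from symmetric threshold networks [12]. Lemma 1 is a standard hyperplane tessellation estimate [13], [14].

## III. Intuition and Challenges

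### A. Intuition

At an optimum the local updates sum to zero. If some clients are dropped, the global update is therefore exactly opposite to the sum of their updates. The agreement filter takes this as a reason to drop them again. The disagreement filter takes it as a reason to hear them next.

### B. Challenges

**Could the errors of the agreement filter cancel?** Its cohorts might rotate so that all clients are heard equally often. This does happen in special bases (Sec. V), so we need a structural reason that excludes it in general.

**Why should the disagreement filter descend?** Every update it accepts opposes the previous step. Away from an optimum, consecutive cohorts need not be complementary, and a single step may increase $f$.

## IV. Analysis of the Two Filters

### A. Key Insights

**Signs measure angles.** Write $\hat u=u/\|u\|$.

**Lemma 1.** *There is an absolute constant $C_1$ with the following property. Fix an $m$-dimensional subspace of $\mathbb R^d$ and $\epsilon,\delta\in(0,1)$. If $N\ge C_1(m+\log(2/\delta))/\epsilon^2$, then with probability at least $1-\delta$ over a random basis, $|e-a|\le\epsilon$ on all pairs of nonzero vectors in the subspace.*

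*Proof.* On the subspace, $Q$ is distributed as $\Gamma\Lambda/\sqrt N$, where $\Gamma$ is an $N\times m$ standard Gaussian matrix and $\Lambda=(\Gamma^\top\Gamma/N)^{-1/2}$. A row of $\Gamma$ gives $u$ and $\bar u$ the same sign with probability $a(u,\bar u)$. These events form a class of VC dimension $O(m)$.

We use two standard bounds [15]. The uniform deviation of the empirical frequencies of these events, and the norm $\|\Gamma^\top\Gamma/N-I\|$, are both $O(\sqrt{(m+\log(2/\delta))/N})$ with probability at least $1-\delta$. The first bound compares $e(u,\bar u)$ with $a(\Lambda u,\Lambda\bar u)$. The second compares the latter with $a(u,\bar u)$. □

**Agreement raises a potential.** Fix a stationary point $x^*$ of $f$. Put
$$w_k=u_k(x^*),\qquad W_S=U_S(x^*),\qquad M_S=\sum_{k\in S}\|w_k\|,\qquad M=M_{[D]}.$$
Then $W_{S^c}=-W_S$. Define the *gap*
$$\gamma=\frac1M\min_{S\ne S'\text{ proper}}\big(\|W_{S'}\|-\langle W_{S'},\hat W_S\rangle\big),$$
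with $\gamma=0$ if some proper cohort has $W_S=0$. The gap is positive when proper cohorts have distinct directions, which holds for almost every problem (Lemma 4). Comparing complementary cohorts gives
$$\gamma M/2\le\|W_S\|\le M/2\qquad(S\text{ proper}). \tag{2}$$

For a threshold $v$, let $\rho=-\cos(\pi v)$ be the corresponding cosine, and put
$$\Phi(S)=\|W_S\|-\rho M_S,\qquad \Phi_0=\max\{\Phi(\emptyset),\Phi([D])\}=\max\{0,-\rho M\}.$$
A cohort is an *$\epsilon$-response* to a unit vector $s$ if its members satisfy $\langle\hat w_k,s\rangle\ge\rho-\epsilon$ and all other clients satisfy $\langle\hat w_k,s\rangle\le\rho+\epsilon$. A response to a proper cohort $S$ means a response to $\hat W_S$. We call a proper $S$ *high* if $\Phi(S)>\Phi_0+\epsilon M$.

**Lemma 2.** *Let $0<\epsilon\le\gamma/3$.*

1. *If $S'\ne S$ are proper and $S'$ is an $\epsilon$-response to $S$, then $S'$ is high.*
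2. *Every $\epsilon$-response to a high cohort is high.*
3. *A chain of proper cohorts, each an $\epsilon$-response to its predecessor, changes at most $3/(4\gamma)$ times.*

*Proof.* Let $\ell(Z,s)=\langle W_Z,s\rangle-\rho M_Z\le\Phi(Z)$. Comparing client by client, an $\epsilon$-response $S'$ to $s$ satisfies
$$\ell(S',s)\ge\ell(Z,s)-\epsilon M\quad\text{for all }Z\subseteq[D]. \tag{3}$$
Taking $s=\hat W_S$ and $Z=S,\emptyset,[D]$ gives
$$\ell(S',\hat W_S)\ge\max\{\Phi(S),\Phi_0\}-\epsilon M.$$
If $S'\ne S$ is proper, the definition of $\gamma$ yields
$$\Phi(S')\ge\max\{\Phi(S),\Phi_0\}+2\gamma M/3.$$
This proves the first claim. It also proves the third, since $\Phi\le\Phi_0+M/2$ by (2). If $S$ is high, then $\Phi(S')\ge\Phi(S)-\epsilon M>\Phi_0$. So $S'$ is proper, and the second claim follows from the first. □

**Disagreement dissipates an energy.** Under summation, any sequence of cohorts satisfies
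$$\langle U_{S_t}(x_{t+1}),A_t\rangle\ge(1-L\eta_t)\|A_t\|^2. \tag{4}$$
Call a client a *repeater* at time $t$ if it belongs to both or neither of $S_t$ and $S_{t+1}$. Define
$$E_t=\sum_{k\text{ repeater}}|\langle u_k(x_{t+1}),A_t\rangle|,\qquad J_t=\tfrac12\|A_t+A_{t+1}\|^2+E_t.$$

**Lemma 3.** *Run the disagreement filter with the angle score, $v_t=1/2$, summation and nonincreasing steps. If $\|A_t\|\le G$ for all $t$, then $V_t=f(x_t)+\frac{\eta_t}2(G^2-\|A_t\|^2)$ satisfies*
$$V_{t+1}\le V_t-\eta_tJ_t+2LG^2\eta_t^2. \tag{5}$$

*Proof.* The inner product $\langle u_k(x_{t+1}),A_t\rangle$ is nonpositive for $k\in S_{t+1}$ and nonnegative otherwise. Comparing $S_{t+1}$ with $S_t^c$ gives
$$\langle U_{S_t^c}(x_{t+1}),A_t\rangle=\langle A_{t+1},A_t\rangle+E_t.$$
Since $-\nabla f(x_t)=A_t+U_{S_t^c}(x_t)$ and $U_{S_t^c}$ is $L$-Lipschitz, smoothness gives
$$f(x_{t+1})\le f(x_t)-\eta_t\big(\|A_t\|^2+\langle A_{t+1},A_t\rangle+E_t\big)+\tfrac32LG^2\eta_t^2.$$
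The expression in parentheses equals $J_t+\frac12\|A_t\|^2-\frac12\|A_{t+1}\|^2$. Rearranging and using $\eta_{t+1}\le\eta_t$ proves (5). □

### B. The Cost of Agreement

Define
$$\gamma_v=\min\Big\{\gamma,\ \min_{S\text{ proper}}|\Phi(S)-\Phi_0|/M\Big\}.$$
If $\gamma>0$, then $\gamma_v$ vanishes only when $|\rho|=\|W_S\|/M_S$ for some proper $S$. There are finitely many such thresholds, and $1/2$ is not among them.

**Theorem 1 (Cost of Agreement).** *Let $x^*$ be a stationary point with $\gamma>0$. Run the agreement filter, with summation or averaging, and with monotone thresholds $v_t\to v$ in $[0,1]$. Consider any of these settings:*

- *(a) the angle score, with $\gamma_v>0$;*
- *(b) the sign score with $v=0$, in any basis where no $QW_S$ with $S$ proper has a zero coordinate;*
- *(c) the sign score in a random basis, with $\gamma_v>0$ and $N\ge C_0(d+\log(2/\delta))/\gamma_v^2$;*
- *(d) the sign score in a random basis, with any $d\le N$ and $N\ge C_0(D+\log(2/\delta))/\gamma^2$.*

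*Here $C_0$ is absolute, and in (c) and (d) the conclusion holds with probability at least $1-\delta$. Let $P_T$ count the partial rounds up to $T$. In (d) with $v\ne1/2$, count only those followed by another partial round.*

*There are $r,C>0$ such that, for every $x_1$, all nonincreasing steps in $(0,1]$, and every $T$,*
$$P_T\le C\Big(\#\{t\le T:\|x_t-x^*\|>r\}+\frac1{\eta_T}\Big). \tag{6}$$
*Moreover, if $\sum_t\eta_t=\infty$ and $x_t\to x^*$, then $P_T$ is bounded.*

Two remarks explain the scope of the theorem.

1) *The regret constraint removes the saving.* If $f$ is strongly convex, (6) gives $P_T=O(R_T+1/\eta_T)$. With $\eta_t\propto t^{-1/2}$ and $R_T=o(T)$, all but $o(T)$ nonempty rounds are therefore full. Under the restricted count in (d), asymptotically at least half of the nonempty rounds are full, because the next nonempty round after an uncounted partial round is full.

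2) *The dimension in (d) is polynomial for well-conditioned gradients.* Suppose that $c\mapsto\sum_kc_kw_k$ has singular values in $[\sigma,\kappa\sigma]$ on $\{\sum_kc_k=0\}$. For distinct proper $S,S'$ and $\alpha\ge0$, two coordinates of $\mathbf 1_{S'}-\alpha\mathbf 1_S$ differ by at least 1. Hence $\|W_{S'}-\alpha W_S\|^2\ge\sigma^2/2$. Take $\alpha=\|W_{S'}\|/\|W_S\|$, and use $\|W_{S'}\|\le\kappa\sigma\sqrt D/2$ and $M\le\kappa\sigma D$. This gives $\gamma\ge1/(2\kappa^2D^{3/2})$, so $N\gtrsim\kappa^4D^4$ suffices for fixed $\delta$.

*Proof of Theorem 1.* Let $B$ be the closed ball of radius $2r$ about $x^*$. Take $r$ so small that $\|U_S-W_S\|\le\|W_S\|/2$ on $B$ for all proper $S$.

**Step 1: the cohort locks in.** We show that, for suitable $r$ and $t_0$, the following holds.

(∗) *If round $p\ge t_0$ is counted and $x_p,\dots,x_q\in B$, then $S_p,\dots,S_q$ are proper and form at most $2/\gamma$ constant blocks.*

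In (a) and (c), put $\epsilon=\gamma_v/3$. In (c), apply Lemma 1 to $\mathbb R^d$ with accuracy $\epsilon/(3\pi)$. Choose $t_0$ and $r$ so that $|v_t-v|\le\epsilon/(3\pi)$ for $t\ge t_0$, and $\|\hat U_S-\hat W_S\|\le\epsilon/6$ on $B$ for proper $S$.

Since round $p$ is partial, $A_{p-1}\ne0$, and $S_p$ is an $\epsilon$-response to $\hat A_{p-1}$. By (3), $\Phi(S_p)\ge\Phi_0-\epsilon M$. As $|\Phi(S_p)-\Phi_0|\ge3\epsilon M$, the cohort $S_p$ is high. Inside $B$, the successor of a proper cohort is an $\epsilon$-response to it. Lemma 2 gives (∗), since $\gamma\le1$.

In (b) and (d), no $QW_S$ with $S$ proper has a zero coordinate (almost surely in (d)). Shrink $r$ so that each such $QU_S$ has a constant sign pattern on $B$. Choose $t_0$ so that $\lceil Nv_t\rceil$ is constant for $t\ge t_0$. Inside $B$, the successor of a proper cohort $S$ is then a fixed cohort $F(S)$.

In (b), a client dropped in round $p$ has score zero, so its sign pattern is opposite to that of the reference. Thus $W_{S_p}=-\sum_{k\notin S_p}w_k$ has the same pattern as the reference. It follows that $F(S_p)=S_p$.

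In (d), put $\epsilon=\gamma/3$. Apply Lemma 1 with accuracy $\epsilon/\pi$ to the spans of the at most $D2^D$ pairs $(w_k,W_S)$, and take a union bound. Then $F(S)$ is always an $\epsilon$-response to $S$. If $v=1/2$, every proper cohort is high by (2), and Lemma 2 gives (∗). Otherwise, assume $q>p$, since $q=p$ is trivial. Then $S_{p+1}$ is proper. Either $F(S_p)=S_p$, or $S_{p+1}$ is high by Lemma 2. Both cases give (∗).

**Step 2: a locked cohort leaves the ball.** In a block with cohort $S$, each step increases $\langle x_t,\hat W_S\rangle$ by at least $\eta_t\gamma M/4$. The ball has diameter $4r$, and the last step size of each block is at most 1. So (∗) implies
$$\sum_{t=p}^q\eta_t\le H:=\frac2\gamma\Big(1+\frac{16r}{\gamma M}\Big). \tag{7}$$
If $\sum_t\eta_t=\infty$, a run that eventually stays in $B$ therefore has finitely many counted rounds. Also, each step covered by (∗) has length at most $\eta_tDM$.

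**Step 3: counting.** Call a round *far* if $\|x_t-x^*\|>r$, and *near* otherwise. Consider a maximal interval of rounds in $[t_0,T]$ during which $x_t\in B$, and suppose it contains a counted near round. Let $p$ be its first counted round, $\tau$ its last near round, and $q$ its last round. By (7), it contains at most $\tau-p+1\le H/\eta_\tau$ counted near rounds.

If $q<T$, then $x_{q+1}\notin B$. The rounds $\tau+1,\dots,q+1$ are far, and
$$r\le\|x_{q+1}-x_\tau\|\le(q+1-\tau)\eta_\tau DM.$$
Hence $H/\eta_\tau$ is at most $HDM/r$ times the number of these far rounds. Different intervals use disjoint sets of far rounds. The interval with $q=T$, if there is one, contributes at most $H/\eta_T$. Adding the far rounds themselves and the first $t_0$ rounds proves (6). □

### C. Convergence Guarantee for Disagreement

**Assumptions.** Throughout this subsection we use summation, $v_t=1/2$, and $\eta_t=\eta_1t^{-\beta}$ with $0<\beta<1$ and $0<\eta_1<\min\{1,1/L\}$.

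**Theorem 2 (Angle Score).** *For almost every $(b,x_1)$, the following hold with the angle score.*

1. *If the disagreement run is bounded, it converges to a stationary point $x^*$ of $f$. From some round on, its cohorts alternate between a proper cohort and its complement.*
2. *If every $f_k$ is strongly convex, this run is bounded and $f(x_t)-f(x^*)=O(t^{-2\beta})$.*
3. *The agreement run does not converge to any stationary point of $f$.*

For strongly convex losses and the choice $\beta=1/2$ made in [1], the disagreement filter thus has regret $O(\log T)$ and uses $DT/2+O(1)$ uploads.

We first exclude exact ties.

**Lemma 4.** *For almost every $(b,x_1)$, the following hold.*

- *(G1) If $S\ne S'$ are nonempty and $U_S(y)+U_{S'}(y)=0$, then $\langle u_k(y),U_S(y)\rangle\ne0$ for all $k$.*
- *(G2) Every stationary point has $\gamma>0$, and every bounded set contains finitely many stationary points.*
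- *(G3) Along every sequence of cohorts, $S_t\ne\emptyset$ implies $\langle u_k(x_{t+1}),A_t\rangle\ne0$ for all $k$.*
- *(G4) Suppose the cohorts are eventually all full, or eventually alternate between full and empty. If $x_t$ converges to a stationary point, then infinitely many full rounds have $\min_k\langle u_k(x_{t+1}),A_t\rangle<0$.*

*Proof.* For (G1), let $\mathcal V$ be the space of $z\in(\mathbb R^d)^D$ with $\sum_{j\in S}z_j+\sum_{j\in S'}z_j=0$. Neither $\mathbf 1_{\{k\}}$ nor $\mathbf 1_S$ is proportional to $\mathbf 1_S+\mathbf 1_{S'}$. Restricting to first coordinates shows that $\langle z_k,\sum_{j\in S}z_j\rangle$ is a nonzero polynomial on $\mathcal V$. Its zero set $\mathcal Z$ is therefore null in $\mathcal V$.

With $f_k$ denoting the unperturbed losses, the map
$$(y,z)\mapsto\big(-Dz_k-\nabla f_k(y)\big)_{k\le D}$$
is Lipschitz between spaces of dimension $dD$. It sends $\mathbb R^d\times\mathcal Z$ to a null set, and this set contains every $b$ that violates (G1) for the given $S,S',k$.

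For (G2), use the same argument on $\{\sum_jz_j=0\}$. Each proper cohort sum is a nonzero linear map on this space. For proper $S'\notin\{S,S^c\}$, the vectors $\mathbf 1_S,\mathbf 1_{S'},\mathbf 1$ are linearly independent, so a $2\times2$ minor of the two cohort sums is a nonzero polynomial. This gives $\gamma>0$. Finiteness follows from the area formula [16]: under the Lipschitz map $\nabla f$, almost every value has finitely many preimages in each ball.

For the remaining claims, fix $b$ and $S_1,\dots,S_{t-1}$. Each step is the identity plus a contraction, so $x_1\mapsto x_t$ has a Lipschitz inverse. There are countably many finite sequences of cohorts. By Fubini's theorem, it suffices to show for each $t$ that the bad pairs $(b,x_t)$ form a null set.

For (G3), fix $x_t$ and $\sum_{j\in S_t}b_j$. These determine $A_t$ and $x_{t+1}$, and $A_t\ne0$ except for one value of the sum. If $S_t\ne\{k\}$, then $b_k$ is still free, and a tie confines it to a hyperplane. If $S_t=\{k\}$, (4) excludes a tie.

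For (G4), let the pattern begin at round $t$, and fix $x_t$ and $\sum_jb_j$. These determine all later iterates. By (G3), we may assume that their full updates are nonzero. Let $y$ be the stationary limit, and let $s$ be a limit point of the directions of the full updates. If (G4) fails, then $\langle u_k(y),s\rangle\ge0$ for all $k$. These numbers sum to zero, so $\langle u_1(y),s\rangle=0$. This confines $b_1$ to a hyperplane. □

*Proof of Theorem 2.* Assume (G1)–(G4). For part 1, let $K$ be a closed ball containing the run, and let $G$ bound all $\|U_S\|$ on $K$.

**Step 1: dissipation away from stationary points.** We claim that, for each $\theta>0$, the sum $J_t+J_{t+1}$ is bounded below by a positive constant on all late rounds with $\|\nabla f(x_t)\|\ge\theta$.

Otherwise there is a subsequence on which $J_t+J_{t+1}\to0$, the pair $(S_t,S_{t+1})=(S,S')$ is fixed, and $x_t\to y$ with $\nabla f(y)\ne0$. Then $x_{t+1},x_{t+2}\to y$ and $U_S(y)+U_{S'}(y)=0$. We observe the following.

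- $S'\ne S^c$, because $\nabla f(y)\ne0$. In particular $S\ne\emptyset$, since an empty round is followed by a full one.
- $S'\ne\emptyset$, because otherwise $J_{t+1}=\frac12\|\nabla f(x_{t+2})\|^2$ would not tend to zero.
- $S'\ne S$, because (4) and (G3) show that some member of $S$ has positive inner product with $A_t$.

So $S$ and $S'$ are distinct and nonempty, and there is a repeater $k$. Since $E_t\to0$, we get $\langle u_k(y),U_S(y)\rangle=0$, contrary to (G1). This proves the claim.

Now apply (5) twice and use $\eta_{t+1}\ge\eta_t/2$. For some $c_\theta>0$,
$$V_{t+2}\le V_t-c_\theta\eta_t\quad\text{for all late }t\text{ with }\|\nabla f(x_t)\|\ge\theta. \tag{8}$$

**Step 2: convergence.** Restrict to even $t$. The sequence $V_t$ is bounded, its increments tend to zero, and $V_t-f(x_t)\to0$. Suppose it does not converge. By (G2), some closed interval of positive length lies strictly between its lower and upper limits and contains no stationary value of $f$ on $K$. The gradient is bounded away from zero on late rounds with $V_t$ in this interval. By (8), $V_t$ eventually cannot cross the interval upward, a contradiction. So $V_t$ converges.

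Suppose a limit point $y$ is not stationary. Choose $\theta,\zeta>0$ such that $\|\nabla f\|\ge\theta$ within distance $2\zeta$ of $y$. After any late visit to within $\zeta$ of $y$, the run must leave the larger ball, by (8) and $\sum_t\eta_t=\infty$. Since $\|x_{t+2}-x_t\|\le2G\eta_t$, leaving lowers $V_t$ by at least $c_\theta\zeta/(2G)$. This contradicts the convergence of $V_t$.

Thus all limit points lie in a finite set of stationary points. As $\|x_{t+1}-x_t\|\to0$, the whole run converges to one of them, say $x^*$.

**Step 3: alternation.** As in Step 1, no two consecutive cohorts are equal. If only finitely many rounds were partial, full and empty rounds would eventually alternate. No client would then disagree with a late full update, contrary to (G4). So there are arbitrarily late partial rounds.

By (G1) with $S'=S^c$, we have $\langle w_k,W_S\rangle\ne0$ for all $k$ and all proper $S$. The successor of a late proper cohort $S$ is therefore
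$$S'=\{k:\langle w_k,W_S\rangle<0\}.$$
It is proper, because these inner products sum to zero. It is also the unique minimizer of $\langle W_Z,W_S\rangle$ over all cohorts $Z$. Hence, unless $S'=S^c$,
$$\langle W_{S'},W_S\rangle<\langle W_{S^c},W_S\rangle=-\|W_S\|^2,$$
which forces $\|W_{S'}\|>\|W_S\|$. Taking complements preserves this norm, and there are finitely many cohorts. So eventually $S_{t+1}=S_t^c$ in every round. This proves part 1.

**Step 4: the rate.** Let each $f_k$ be $\mu$-strongly convex, and let $x^*$ minimize $f$. The map $x\mapsto x+\eta_tU_S(x)$ is $(1-\eta_t\mu|S|/D)$-Lipschitz and moves $x^*$ by at most $\eta_t|S|\max_k\|w_k\|$. Thus
$$\|x_t-x^*\|\le\max\{\|x_1-x^*\|,\ D\max_k\|w_k\|/\mu\},$$
and part 1 applies. Two complementary rounds form a gradient step of size $\eta_t$, up to an error of norm at most $LG\eta_t^2+G(\eta_t-\eta_{t+1})$. As for incremental gradient methods [9], this gives
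$$\|x_{t+2}-x^*\|\le(1-\mu\eta_t)\|x_t-x^*\|+LG\eta_t^2+G(\eta_t-\eta_{t+1}). \tag{9}$$
Since $\eta_t-\eta_{t+2}=o(\eta_t^2)$, induction gives $\|x_t-x^*\|=O(\eta_t)$. Smoothness proves part 2.

**Step 5: the agreement run.** Suppose it converges to a stationary point. By (G2) and Theorem 1(a), it has finitely many partial rounds. By (4), a full round is never followed by an empty one. So all late rounds are full and every client passes the test, contrary to (G4). □

**Theorem 3 (Sign Score).** *Consider the disagreement filter with the sign score in a random basis.*

1. *Take a bounded disagreement run as in Theorem 2. There is $\theta>0$, depending on this run but not on $N$, with the following property. If $N\ge C_1(d+\log(2/\delta))/\theta^2$, then with probability at least $1-\delta$ the sign score produces the same cohorts and iterates for all time.*
2. *Let $f$ be strongly convex with $\gamma>0$. Let $N$ be odd and as in Theorem 1(d), so that $d=N$ is allowed. With probability at least $1-\delta$, there is $r'>0$ such that $f(x_t)-f(x^*)=O(t^{-2\beta})$ whenever $\|x_1-x^*\|\le r'$ and $\eta_1\le r'$. If such a run has a partial round, then within $1/\gamma$ further rounds it begins to alternate forever between complementary proper cohorts.*

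*Proof.* For part 1, (G3) shows that no angle score along the run equals $1/2$. The late scores approach the finitely many values $a(w_k,\pm W_S)$, which differ from $1/2$ by (G1). So all scores are at distance at least $2\theta$ from $1/2$, for some $\theta>0$. Lemma 1 with accuracy $\theta$ and induction on $t$ finish the argument.

For part 2, take the ball $B$ and the map $F$ from the proof of Theorem 1(d), with $v=1/2$. Inside $B$, the disagreement filter sends a proper $S$ to $F(S)^c$. Since $N$ is odd and $W_{S^c}=-W_S$, we have $F(S^c)=F(S)^c$. After $j$ rounds the cohort is therefore $F^j(S)$ for even $j$, and its complement for odd $j$. By Lemma 2, $F^j(S)$ stays proper and reaches a fixed point within $1/\gamma$ steps. This proves alternation for as long as the run stays in $B$.

Full and empty rounds do not increase $\|x_t-x^*\|$. The at most $1/\gamma$ transitional rounds add $O(\eta_1)$. During alternation, (9) keeps the distance below its starting value plus $O(\eta_1)$, where $G$ now bounds all $\|U_S\|$ on $B$. For small $r'$ the run thus never leaves $B$, and (9) gives the rate. If no round is partial, at least every second round is a gradient step, and the error decays faster than any power of $t$. □

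## V. Evaluation

We test the hypotheses on four exactly solvable problems. Each has $f_k(x)=\frac12\|x-c_k\|^2$ and $\eta_t=\eta_1/\sqrt t$ with $\eta_1<1$. Sign scores use $Q=I$. The limits of alternating schedules follow as in (9), with the losses weighted by their participation.

**The agreement filter can have linear regret.** Take $c_1=\mathbf 1$, $c_2=-\mathbf 1$, $x_1=\mathbf 1/2$, and any thresholds in $(0,1]$. After the first round, client 1 always scores 0 and client 2 always scores 1. Hence $x_t\to-\mathbf 1$, while $x^*=0$. The losses are convex, and the relative difference between consecutive global updates tends to zero. So Theorem 1 of [1] fails for the rule described in its prose, including for $v_t=v_0/\sqrt t$.

**Summation is needed.** Take $c_1=2\cdot\mathbf 1$, $c_2=c_3=-\mathbf 1$ and $x_1=\mathbf 1/2$. After the first round, the disagreement filter alternates between $\{1\}$ and $\{2,3\}$. Summation leads to $x^*=0$, but averaging leads to $\mathbf 1/2$. The printed test must therefore be paired with the aggregation in Eq. (2) of [1].

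**The threshold 1/2 is needed.** Use the angle score and summation, with a constant threshold $v\in(0,1)\setminus\{1/2\}$. For large $h$, take
$$c_1=(h,0),\quad c_2=(-h,0),\quad c_3=(0,3),\quad x_1=(1/h,1),\quad \eta_1\le h^{-2}.$$
Consider the schedule in which, after the first round, clients 1 and 2 alternate, starting with client 1. Client 3 always joins them if $v>1/2$, and never does if $v<1/2$.

The alternating increments keep the first coordinate of $x_t$ within $2/h$ of zero, and the second coordinate stays in $[0,3/2]$. Every reference is thus within angle $O(1/h)$ of the horizontal axis. Up to $O(1/h)$, the scheduled member of $\{1,2\}$ scores 0, the other scores 1, and client 3 scores $1/2$. So this schedule is the disagreement run.

Its limit is $(0,3/2)$ or $(0,0)$, while $x^*=(0,1)$. Under a fixed schedule, the iterates are convex combinations of $x_1$ and the $c_k$. The margins are uniform in $t$, so the failure persists on an open set of problems and starting points.

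**The basis matters.** Use the sign score, summation and $v=1/2$, with six clients:
$$c_1=(3,-1,-1),\quad c_2=(-1,3,-1),\quad c_3=(-1,-1,3),\quad c_{k+3}=-c_k.$$
Starting from $x_1=\mathbf 1/6$, both filters keep $x_t=\xi_t\mathbf 1$ with $|\xi_t|<1/3$. Each member of $\{1,2,3\}$ or $\{4,5,6\}$ scores $1/3$ against the sum of its own group and $2/3$ against the sum of the other.

The two filters now exchange roles. The agreement filter alternates between the groups and converges to $x^*=0$. The disagreement filter keeps $\{4,5,6\}$ and converges to $-\mathbf 1/3$. Both schedules survive small perturbations: the first has uniform margins, and in the second the reference shrinks along a fixed direction. After perturbing to make $\gamma>0$, we can repeat coordinates to make $N$ arbitrarily large without changing $\gamma$. So a large $N$ cannot replace the random basis in Theorem 1(c), (d) or Theorem 3.

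## VI. Conclusion

In this paper, we have shown that the direction of one inequality decides the long-run behavior of CMFL on generic problems, for the angle score and for the sign score in a large random basis. Near an optimum, the agreement filter turns dropped uploads into a lasting bias. At threshold 1/2, with summation and decaying steps, bounded runs of the disagreement filter find a balanced schedule and converge.

Our results assume exact gradients and one local step, and their constants depend on the problem. They do not contradict the savings that [1] measures at moderate accuracy. Two questions remain open for the sign score with $d=N$: whether isolated partial rounds can save a factor of up to two at general thresholds, and whether the local guarantee of Theorem 3 holds globally.
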